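# A sharp threshold for cluster validation by prediction strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction strength accepts a clustering when independent data reproduce it with a score above a cutoff, usually 0.8 or 0.9. We show that the score has a critical value, equal to 3/4 for every number of clusters $k\ge2$. We work with the population form of the score and a size correction that has no effect when all clusters have equal mass.

Above 3/4, for any algorithm and any population, the runs of the algorithm determine $k$ distinct consensus clusters. These can be estimated at rate $N^{-1/2}$ from $N$ runs and their population contingency tables. If cluster masses are bounded below, and ambiguous observations may be assigned by random tags, then pooling the runs raises the score arbitrarily close to one. Below 3/4, no pooling rule that respects nearly unanimous runs can guarantee a score above 3/4, however many runs it is given. If the minimum over clusters in the score is replaced by an average, the critical value becomes $1-1/(2k)$.

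## 1 Introduction

Clusters found in one sample are useful only if they can be found again in the next. Tibshirani, Walther, Botstein & Brown (2001) made this the basis of a method for choosing the number of clusters. Their prediction strength records how well a clustering of training data predicts the least reproducible cluster of the test data, and they select the largest $k$ that scores above 0.8 or 0.9. The cutoff came from experiments. It was supported by an asymptotic bound of 2/3 for $k$-means with too many centers, when the population consists of separated uniform balls.

Later theory has mostly concerned particular algorithms in large samples. Ben-David, von Luxburg & Pál (2006) showed that stability then reflects uniqueness of an optimum, and Shamir & Tishby (2008) found the limit law of rescaled instability. Von Luxburg (2010) gives a survey. Resampling scores continue to be developed, for example by Sorooshyari et al. (2026) and Wycik et al. (2026). It has remained unclear what a fixed score such as 0.8 guarantees.

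A related literature tries to improve a clustering by pooling many runs (Dudoit & Fridlyand 2003, Monti et al. 2003). The difficulty is that clusters have no names, so that matchings between pairs of runs can contradict each other. The guarantees known to us assume that the runs are noisy copies of one partition (Topchy et al. 2004), that they all lie in a small ball (Jain 2016), or that the matchings are corruptions of a consistent family (Pachauri et al. 2013, Lerman & Shi 2022). These assumptions supply the common clusters whose existence is in question.

Here we assume only a value of the score. We ask how well $k$ groups must be predicted before it follows that they can be predicted almost perfectly. For classification, the corresponding question was answered by the boosting theorem of Schapire (1990). For clustering, with the size-corrected score defined below, the answer is 3/4.

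- Above 3/4 there is a canonical consensus with $k$ distinct clusters, and a simple iteration finds it (Theorem 1).
- The consensus can be estimated from finitely many runs. With cluster masses bounded below, and random tags for ambiguous observations, it yields clusterings whose strength tends to one (Theorem 2).
- For every pooling rule that respects nearly unanimous runs, there are inputs of strength arbitrarily close to 3/4 on which its output has strength at most 3/4 (Theorem 3).

Thus the empirical cutoff lies just above an exact one. The results also explain the use of a minimum over clusters: with an average, no cutoff below one works for all $k$. They concern reproducibility, and do not assert that the clusters are separated by regions of low density.

Section 2 defines the score and gives an example. Section 3 shows how to match the clusters of two runs, and Section 4 constructs the consensus. In Section 5 we study the effect of having finitely many runs. Section 6 gives applications to symmetric populations, and Section 7 shows that the threshold is sharp.

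## 2 Prediction strength of a random clustering

Let $(\Omega,P)$ be a probability space with $L^2(P)$ separable, and fix $k\ge2$. A *clustering* is an unordered partition of $\Omega$ into $k$ sets of positive mass. We ignore null sets. An algorithm applied to a random sample, together with its rule for classifying new points, produces a random clustering. We call this a *run* and denote its law by $\nu$. One may also take $P$ to be the empirical distribution of a dataset, and obtain runs from random subsamples.

For a test clustering $A$ and a training clustering $B$, the population form of prediction strength is

$$
\mathrm{ps}(A|B)=\min_j\sum_l \frac{P(A_j\cap B_l)^2}{P(A_j)^2}.
$$

Some control of cluster sizes is needed. If each run has one huge cluster and $k-1$ tiny ones placed at random, then ps is close to one although the tiny clusters never recur. We therefore use

$$
s(A|B)=\min_j\sum_l \frac{P(A_j\cap B_l)^2}{P(A_j)P(B_l)}. \tag{1}
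$$

The two scores coincide when all clusters have mass $1/k$. To interpret (1), draw $X$ from the test cluster $A_j$, and then draw $X'$ from the training cluster containing $X$. The $j$th sum is the probability that $X'$ belongs to $A_j$. We write $\bar s$ for (1) with the minimum replaced by the average over $j$.

For independent runs $A$ and $B$, the *strength* of $\nu$ is

$$
S(\nu)=E\,s(A|B).
$$

A fixed clustering $A$ is *representative* if $E_B\,s(A|B)>3/4$. If $S(\nu)\ge 3/4+\delta$, then a run is representative with probability at least $4\delta$.

As an example, let $P$ be uniform on a circle, and let each run cut the circle along a diameter. Two cuts at angle $\pi x$ have score $x^2+(1-x)^2$. Table 1 gives some exact values.

Table 1: *Strength of a random cut of the circle.*

| Law of the diameter | Strength |
|---|---|
| Uniform | 2/3 |
| Equally likely at $0^\circ,60^\circ,120^\circ$ | 19/27 |
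| Equally likely at $0^\circ,90^\circ$ | 3/4 |

In the second row, any two runs have an obvious matching by majority overlap. Following these matchings around all three runs exchanges the two halves of the circle, so consistent names are impossible. The same happens for cuts at $0^\circ$ and $90^\circ\pm\epsilon$, taken with probabilities $1/2,1/4,1/4$. As $\epsilon\to0$, the mean score of each of these three cuts tends to 3/4. We shall see that once the strength exceeds 3/4, no such contradiction can occur among representative clusterings.

## 3 Matching the clusters of two runs

A *labelling* of $A$ is a map $\alpha:\Omega\to\{1,\dots,k\}$ whose level sets $A_1,\dots,A_k$ are the clusters. Put $a_j=1_{A_j}/\sqrt{P(A_j)}$, and let $F_\alpha:\mathbb R^k\to L^2(P)$ be the isometry with columns $a_j$. For labellings $\alpha$ of $A$ and $\beta$ of $B$, the normalized contingency table is

$$
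W=W(\alpha,\beta)=F_\alpha^*F_\beta,\qquad W_{jl}=\frac{P(A_j\cap B_l)}{\sqrt{P(A_j)P(B_l)}}.
$$

It has nonnegative entries and operator norm at most one. The score $s(A|B)$ is its smallest squared row length.

For a real square matrix $M$, let $\sigma_{\min}(M)$ be the smallest singular value, and put $\varsigma(M)=\operatorname{sign}(\det M)\,\sigma_{\min}(M)$. Let $\mathcal M(\alpha,\beta)$ be the set of real matrices with $M_{jj}=W_{jj}$ and $|M_{jl}|\le W_{jl}$ for $j\ne l$. We define the angle between two labellings by

$$
\Theta(\alpha,\beta)=\max_{M\in\mathcal M(\alpha,\beta)}\arccos\varsigma(M).
$$

**Lemma 1** *The angle $\Theta$ is symmetric, satisfies the triangle inequality, and is unchanged when the same permutation is applied to both labellings. Two different labellings of one clustering are at angle $\pi$.*

**Proof:** Symmetry and invariance are immediate. For two different labellings of one clustering, $W$ is a permutation matrix other than the identity. Changing the sign of one off-diagonal entry, if necessary, gives $\varsigma=-1$.

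For the triangle inequality we first show that

$$
\varsigma(M)=\max_{O\in SO(k)}\ \min_{\|x\|=1}x^TMOx. \tag{2}
$$

Write $M=U\Sigma V^T$, where $U,V\in SO(k)$ and $\Sigma$ is diagonal with smallest entry $\varsigma(M)$. The choice $O=VU^T$ shows that the right side is at least $\varsigma(M)$. Conversely, fix $O$. If $\det M\ge0$, take a unit vector with $\|MOx\|=\sigma_{\min}(M)$. If $\det M<0$, then $MO$ has a negative real eigenvalue, of modulus at least $\sigma_{\min}(M)$, and we take a corresponding unit eigenvector. In both cases $x^TMOx\le\varsigma(M)$, which proves (2).

For isometries $F,G$ from $\mathbb R^k$ to a Hilbert space, (2) gives

$$
\phi(F,G):=\arccos\varsigma(F^*G)=\min_{O\in SO(k)}\max_{\|x\|=1}\angle(Fx,GOx).
$$

By composing rotations we see that $\phi$ satisfies the triangle inequality.

Now regard the labellings as functions on $\Omega\times[0,1]$. The members of $\mathcal M(\alpha,\gamma)$ are exactly the matrices $F_\alpha^*\omega F_\gamma$, where $\omega$ is a function with values $\pm1$ that equals one on $\{\alpha=\gamma\}$. Given such an $\omega$ and a third labelling $\beta$, let $\omega'=1$ on $\{\alpha=\beta\}$ and $\omega'=\omega$ elsewhere. Then $\omega'\omega=1$ on $\{\beta=\gamma\}$. Therefore

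$$
\phi(F_\alpha,\omega F_\gamma)\le\phi(F_\alpha,\omega'F_\beta)+\phi(\omega'F_\beta,\omega F_\gamma)\le\Theta(\alpha,\beta)+\Theta(\beta,\gamma).
$$

Maximizing over $\omega$ completes the proof. $\square$

We say that $\alpha$ and $\beta$ *match* if $\Theta(\alpha,\beta)<\pi/2$. By Lemma 1, at most one labelling of $B$ matches a given $\alpha$. Define

$$
\theta(A,B)=\min\Big\{\frac\pi2,\ \min_{\alpha,\beta}\Theta(\alpha,\beta)\Big\},\qquad c(A,B)=\cos\theta(A,B).
$$

Then $\theta$ also satisfies the triangle inequality. Finally, put

$$
\kappa(\alpha,\beta)=\begin{cases}c(A,B)&\text{if }\alpha\text{ and }\beta\text{ match},\\-c(A,B)&\text{otherwise.}\end{cases}
$$

The next lemma shows that these quantities can be computed from one assignment problem and standard linear algebra. Its comparison argument goes back to Ostrowski (1937). Write $W=D+H$, where $D$ is the diagonal part of $W$.

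**Lemma 2** *The labellings $\alpha$ and $\beta$ match if and only if $D$ is invertible and $D^{-1}H$ has spectral radius less than one. In that case $c(A,B)=\sigma_{\min}(D-H)$, and $\beta$ is the unique labelling of $B$ that maximizes $\prod_jP(A_j\cap B_j)$. In all cases*

$$
W_{jj}(\alpha,\beta)\ge\kappa(\alpha,\beta)\quad\text{for every }j. \tag{3}
$$

**Proof:** Suppose that the labellings match. Then $D-xH$ is nonsingular for $0\le x\le1$, so $D$ is invertible and $D^{-1}H$ has no eigenvalue in $[1,\infty)$. By the Perron–Frobenius theorem its spectral radius is less than one. The product of its entries around any cycle is then less than one, which gives the assertion about products.

Conversely, suppose that the spectral radius is less than one. For $M\in\mathcal M(\alpha,\beta)$, the Neumann series shows that $M$ is invertible and that $|M^{-1}|\le(D-H)^{-1}$ entrywise. Hence $\sigma_{\min}(M)\ge\sigma_{\min}(D-H)$. The set $\mathcal M(\alpha,\beta)$ is convex and contains $D$, so all its members have positive determinant. It follows that $\cos\Theta(\alpha,\beta)=\sigma_{\min}(D-H)>0$.

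For matching labellings, (3) follows by taking $M=D$ in the definition of $\Theta$. Otherwise $\kappa\le0$. $\square$

We now connect matching with prediction strength. We use the following theorem of Camion & Hoffman (1966). Let $W$ be a nonnegative square matrix, and suppose that every complex matrix $M$ with $|M_{jl}|=W_{jl}$ for all $j,l$ is nonsingular. Then, after a permutation of the rows of $W$, there are positive numbers $x_l$ such that $W_{jj}x_j>\sum_{l\ne j}W_{jl}x_l$ for every $j$.

**Lemma 3** *Both $c(A,B)^2$ and $\sigma_{\min}(W)^2$ are at least*

$$
\max\big\{2s(A|B)-1,\ \ 1-k(1-\bar s(A|B))\big\}. \tag{4}
$$

*If the masses of all clusters of $A$ and $B$ are within a factor $R\ge2$ of each other, then also*

$$
1-c(A,B)^2\le R\{2-\mathrm{ps}(A|B)-\mathrm{ps}(B|A)\}. \tag{5}
$$

**Proof:** Let $M$ be a complex matrix with $|M_{jl}|=W_{jl}$. Then $MM^*$ has the same diagonal as $WW^T$, and its other entries are no larger in modulus. For a unit vector $x$, with $|x|$ denoting the vector of moduli,

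$$
\|M^*x\|^2\ge2\sum_j(WW^T)_{jj}|x_j|^2-\big\|W^T|x|\big\|^2\ge2s(A|B)-1.
$$

Also $\|M\|\le\|W\|\le1$, and the squared singular values of $M$ add up to $k\bar s(A|B)$. So $\sigma_{\min}(M)^2$ is at least (4). This applies in particular to $M=W$.

If (4) is positive, the Camion–Hoffman theorem gives labellings for which $D^{-1}H$ has spectral radius less than one. Lemma 2 and the choice $M=D-H$ then give the bound on $c^2$.

For (5), put $\epsilon=1-\mathrm{ps}(A|B)$ and $\epsilon'=1-\mathrm{ps}(B|A)$. We may assume that $\epsilon+\epsilon'<1/R$. Each $A_j$ has at least a fraction $1-\epsilon$ of its mass in some $B_l$. This overlap is at least a fraction $(1-\epsilon)/R>\epsilon'$ of $B_l$, so $A_j$ must be the cluster that holds at least $1-\epsilon'$ of $B_l$. Thus $s(A|B)\ge(1-\epsilon)(1-\epsilon')$, and (4) gives $1-c^2\le2(\epsilon+\epsilon')$. $\square$

The last lemma of this section relates three clusterings.

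**Lemma 4** *Let $\alpha,\beta,\gamma$ label $A,B,C$. Suppose that each of $\beta,\gamma$ matches $\alpha$ whenever its clustering has a labelling that does. Then*

$$
2c(A,B)\,c(A,C)\,\kappa(\beta,\gamma)\ge c(A,B)^2+c(A,C)^2+c(B,C)^2-1. \tag{6}
$$

**Proof:** Put $\theta_1=\theta(A,B)$, $\theta_2=\theta(A,C)$, $\theta_3=\theta(B,C)$ and $\kappa=\kappa(\beta,\gamma)$. Inequality (6) says that $|\kappa-\cos\theta_1\cos\theta_2|\le\sin\theta_1\sin\theta_2$, or equivalently

$$
\cos(\theta_1+\theta_2)\le\kappa\le\cos(\theta_1-\theta_2).
$$

The triangle inequality gives the upper bound. It also gives the lower bound when $\kappa=\cos\theta_3$.

In the remaining case $\kappa=-\cos\theta_3<0$, and we need $\theta_1+\theta_2+\theta_3\ge\pi$. If $\theta_1$ or $\theta_2$ equals $\pi/2$, this is again the triangle inequality. Otherwise let $\gamma'\ne\gamma$ be the labelling of $C$ that matches $\beta$. Lemma 1, applied along $\gamma,\alpha,\beta,\gamma'$, gives $\pi=\Theta(\gamma,\gamma')\le\theta_2+\theta_1+\theta_3$. $\square$

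## 4 Consistent labels and the consensus

The idea is to give every run a labelling and a weight, so that heavily weighted runs match each other as far as possible.

A *weighted labelling* $u=(v,\beta)$ assigns to each clustering $B$, measurably, a labelling $\beta_B$ and a weight $v_B\ge0$, with $Ev_B^2=1$ under $\nu$. To *relabel* $u$ is to apply one permutation $\tau$ to all the $\beta_B$; we write $\tau u$ for the result. For $u'=(v',\beta')$ put

$$
\langle u,u'\rangle=E[\pm v_Bv'_B],\qquad d(u,u')^2=2-2\langle u,u'\rangle,
$$

with the plus sign exactly when $\beta_B=\beta'_B$. At each $B$ at most one relabelling produces a plus sign. Hence

$$
\langle u,\tau u'\rangle>0\quad\text{for at most one }\tau. \tag{7}
$$

It is useful to view $u$ at $B$ as a vector $f_B$ indexed by the $k!$ labellings of $B$, with entry $v_B$ at $\beta_B$ and zeros elsewhere. Then $d(u,u')^2=E\|f_B-f'_B\|_1^2$. So $d$ is a complete metric once we identify weighted labellings at distance zero.

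Define the *vote* for a labelling $\gamma$, and the *agreement*, by

$$
h_u(\gamma)=E[v_B\,\kappa(\gamma,\beta_B)],\qquad Q(u,u')=E[v'_B\,h_u(\beta'_B)],\qquad Q(u)=Q(u,u).
$$

A labelling $\alpha$ of a representative clustering $A$ provides a starting point $u_\alpha$. In it, $B$ has weight proportional to $c(A,B)$ and receives the labelling that matches $\alpha$, if there is one.

We improve a weighted labelling by the following step, which is an analogue of the shifted power method for phase synchronization (Boumal 2016).

> For each $B$, choose the labelling $\gamma$ that maximizes $h_u(\gamma)\pm2v_B$, with the plus sign exactly when $\gamma=\beta_B$. Take the positive part of this maximum as the new weight. Then rescale the weights to have mean square one.

The *profiles* of $u$ are the nonnegative functions

$$
z_j(u)=E\Big[v_B\,\frac{1_{B_j}}{\sqrt{P(B_j)}}\Big],\qquad j=1,\dots,k,
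$$

where $B$ is labelled by $\beta_B$. They satisfy

$$
\|z_j(u)-z_j(u')\|\le E\|f_B-f'_B\|_1\le d(u,u'). \tag{8}
$$

**Theorem 1** *Suppose that $S(\nu)\ge3/4+\delta$ with $\delta>0$.*

*(a) The agreement $Q$ has a maximizer $e$, which is unique up to relabelling. From any of the starting points $u_\alpha$, the iteration comes within distance $\epsilon\in(0,1)$ of a relabelling of $e$ in $O(\delta^{-1}\log(1/(\delta\epsilon)))$ steps.*

*(b) All representative clusterings can be labelled simultaneously so that any two of them match.*

*(c) The consensus profiles $z_j=z_j(e)$ satisfy*

$$
4\delta\|x\|^2\le\Big\|\sum_jx_jz_j\Big\|^2\le\|x\|^2\qquad(x\in\mathbb R^k). \tag{9}
$$

*The labels in (b) can be chosen so that $\langle a_j,z_j\rangle>1/2$ for every representative $A$ and every $j$. The profiles determine, without reference to their order, $k$ disjoint sets of positive mass, which we call the cores.*

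The main step is to show that a nearly stationary point with large agreement is nearly a global maximum. Put

$$
t(A)=E_B\,c(A,B)^2,\qquad t=E\,t(A).
$$

Say that $e=(v,\beta)$ has *residual at most $r$* if there are a constant $\ell$ and a function $\rho\ge0$ with $E\rho_B^2\le r^2$ such that, almost surely,

$$
\begin{aligned}
|h_e(\beta_B)-\ell v_B|&\le\rho_B&&\text{if }v_B>0,\\
h_e(\gamma)&\le\rho_B&&\text{for every labelling }\gamma\text{ of }B,\text{ if }v_B=0.
\end{aligned}
$$

**Lemma 5** *Let $\nu$ be arbitrary. Let $e$ have residual at most $r$ and agreement $\Lambda=Q(e)\ge0$, and put $\lambda=(t-\Lambda^2)^{1/2}$. For every $u$ with $Q(u)>\lambda$ there is a $y\in(0,1]$ such that, after relabelling $u$,*

$$
\langle e,u\rangle\ge\sqrt y,\qquad Q(u)\le\Lambda y+\lambda(1-y)+2r\sqrt{1-y}. \tag{10}
$$

*In particular $d(e,u)^2\le2(1-y)$.*

**Proof:** Write $e=(v,\beta)$ and $u=(v',\beta')$. Divide the clusterings into regions $\mathcal R_\tau=\{B:\beta'_B=\tau\beta_B\}$, and put

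$$
m_\tau=E[vv'1_{\mathcal R_\tau}],\qquad m=\sum_\tau m_\tau.
$$

Relabel $u$ so that $m_{\rm id}$ is largest. Where $v_B=0$, redefine $\beta_B=\beta'_B$. This does not affect the hypotheses or the $m_\tau$, and it places the set $\{v=0\}$ in $\mathcal R_{\rm id}$. Let $a=\langle e,u\rangle=2m_{\rm id}-m$.

Consider two symmetric kernels on $L^2(\nu)$:

$$
\Gamma(B,B')=\kappa(\beta_B,\beta_{B'}),\qquad Y(B,B')=\pm v'_Bv'_{B'},
$$

with the plus sign exactly when $B$ and $B'$ lie in the same region. Their Hilbert–Schmidt norms are $\sqrt t$ and $1$. We claim that

$$
Q(u)\le\langle\Gamma,Y\rangle_{HS}. \tag{11}
$$

Within a region, $\kappa(\beta'_B,\beta'_{B'})=\Gamma(B,B')$. Between different regions, a pair that matches under $\beta$ cannot match under $\beta'$, so $\kappa(\beta'_B,\beta'_{B'})\le-\Gamma(B,B')$. This proves (11).

We have

$$
Yv=\sum_\tau(2m_\tau-m)\,v'1_{\mathcal R_\tau},\qquad y:=\langle v,Yv\rangle=2\sum_\tau m_\tau^2-m^2.
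$$

Also $\langle v,\Gamma v\rangle=\Lambda$, so $\|\Gamma-\Lambda\,v\otimes v\|_{HS}=\lambda$. Therefore $Q(u)\le\Lambda y+\lambda$, and the hypothesis forces $y>0$. Since $y\le ma$, we get $a>0$. Moreover

$$
y\le2m_{\rm id}^2+2(m-m_{\rm id})^2-m^2=a^2,
$$

which is the first assertion in (10).

Every $\tau$ satisfies $|2m_\tau-m|\ge a$, and so $\|Yv\|^2\ge a^2\ge y$. Let $\Pi$ be the projection orthogonal to $v$. From

$$
1=y^2+2\|\Pi Yv\|^2+\|\Pi Y\Pi\|_{HS}^2,\qquad \|\Pi Yv\|^2=\|Yv\|^2-y^2,
$$

we obtain $\|\Pi Y\Pi\|_{HS}\le1-y$ and $\|\Pi Yv\|^2\le1-y$. Now decompose

$$
\langle\Gamma,Y\rangle_{HS}=\Lambda y+2\langle\Gamma v-\ell v,\Pi Yv\rangle+\langle\Pi\Gamma\Pi,\Pi Y\Pi\rangle_{HS}.
$$

The last term is at most $\lambda(1-y)$. For the middle term, note that $(\Gamma v)(B)=h_e(\beta_B)$. On $\{v>0\}$ we have $|\Gamma v-\ell v|\le\rho$. On $\{v=0\}$ we have $\Gamma v\le\rho$ and $\Pi Yv=av'\ge0$. So the middle term is at most $2r\sqrt{1-y}$. $\square$

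**Proof of Theorem 1:** By Lemma 3,

$$
t\ge\tfrac12+2\delta,\qquad t(A)>\tfrac12\ \text{ for every representative }A. \tag{12}
$$

Averaging (6) over independent runs $B,C$ gives $2t(A)Q(u_\alpha)\ge2t(A)+t-1$. Therefore

$$
Q(u_\alpha)\ge1-\frac{1-t}{2t(A)}\ge t. \tag{13}
$$

Whenever $\Lambda\ge t$ in Lemma 5, we have $\lambda\le\sqrt{t-t^2}<1/2$, and hence $\Lambda-\lambda\ge2\delta$.

*Part (a).* Let one step take $u$ to $u'$, and write $d=d(u,u')$. By the Cauchy–Schwarz inequality, $u'$ maximizes $Q(u,\cdot)+2\langle u,\cdot\rangle$. Comparison with $u$ gives $Q(u,u')\ge Q(u)+d^2$. The function $Q$ is a symmetric bilinear form in the vectors $f_B$, with kernel bounded by one, so

$$
|Q(u')-2Q(u,u')+Q(u)|\le d^2.
$$

Together these inequalities give

$$
Q(u')\ge Q(u)+d^2. \tag{14}
$$

Next we bound the residual of $u'$. Let $L$ be the normalizing constant in the step, and put $d_B=\|f_B-f'_B\|_1$. Where $v'_B>0$, we have $h_u(\beta'_B)\pm2v_B=Lv'_B$, so that

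$$
|h_u(\beta'_B)-(L-2)v'_B|=2d_B.
$$

Where $v'_B=0$, every labelling $\gamma$ of $B$ has $h_u(\gamma)\le2v_B=2d_B$. Since $|h_{u'}-h_u|\le d$ everywhere, $u'$ has residual at most $3d$.

By (13) and (14), all iterates have agreement at least $t$. Apply Lemma 5 with $u'$ in the role of $e$, and maximize the bound over $y$. This gives

$$
\sup Q-Q(u')\le\frac{9d^2}{2\delta}\le\frac9{2\delta}\{Q(u')-Q(u)\}.
$$

Thus each step divides the gap to $\sup Q$ by at least $1+2\delta/9$. By (14) the step lengths are summable, so the iterates converge to a maximizer $e$. A step from $e$ has length zero by (14), and therefore $e$ has residual zero.

From now on let $\Lambda=Q(e)$, with $\lambda$ as in Lemma 5. For any $u$ with $Q(u)\ge t$, that lemma gives, after relabelling,

$$
d(e,u)^2\le\{\Lambda-Q(u)\}/\delta.
$$

This proves uniqueness and the stated number of steps.

*Part (b).* Apply Lemma 5 to $e$ and $u_\alpha$. By (13),

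$$
t\le\Lambda y+\lambda(1-y). \tag{15}
$$

If $y\le1/2$, the right side is at most $(\Lambda+\lambda)/2\le\sqrt{t/2}<t$. Hence $y>1/2$. Each representative therefore has a labelling $\alpha$ with $\langle e,u_\alpha\rangle>1/\sqrt2$, and this labelling is unique by (7).

Let $\alpha,\alpha'$ be the labellings chosen in this way for $A,A'$. For any weighted labellings $u_1,u_2$,

$$
\langle e,u_1\rangle+\langle e,u_2\rangle\le\sqrt{2+2\langle u_1,u_2\rangle}.
$$

Indeed, the integrand on the left is at most $v(v_1+v_2)$ where the labellings of $u_1$ and $u_2$ agree, and at most $v|v_1-v_2|$ elsewhere. The Cauchy–Schwarz inequality then gives the claim. It follows that $\langle u_\alpha,u_{\alpha'}\rangle>0$.

Let $\alpha''$ be the labelling of $A'$ that matches $\alpha$, or any labelling if there is none. Apply (6) to $A$, $A'$ and a random run, and take expectations:

$$
2c(A,A')\sqrt{t(A)t(A')}\,\langle u_\alpha,u_{\alpha''}\rangle\ge t(A)+t(A')-1>0.
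$$

So $c(A,A')>0$ and $\langle u_\alpha,u_{\alpha''}\rangle>0$. By (7), $\alpha''=\alpha'$. Thus $\alpha'$ matches $\alpha$.

*Part (c).* Let $G$ be the Gram matrix of the $z_j$. Its entries are nonnegative, and $G\preceq I$ because $\|E[v_BF_{\beta_B}]\|\le Ev_B\le1$. By (3), $G_{jj}\ge\Lambda\ge1/2+2\delta$. Hence

$$
G^-:=2\operatorname{diag}(G)-G\succeq4\delta I.
$$

Since $x^TGx\ge|x|^TG^-|x|$, this proves (9).

Inequality (15), with $\Lambda\le1$ and $\lambda<1/2$, also gives $y\ge2t-1$. Using (3) once more,

$$
\langle a_j,z_j\rangle\ge\sqrt{t(A)}\,\langle e,u_\alpha\rangle\ge\sqrt{t(A)\max\{1/2,\ 2t-1\}}>\tfrac12. \tag{16}
$$

Finally, $G^-$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Put $w=(G^-)^{-1}\mathbf 1$, and define the cores by

$$
K_j=\Big\{w_jz_j>\sum_{l\ne j}w_lz_l\Big\}.
$$

They are disjoint. Each has positive mass, because $\big\langle z_j,\ w_jz_j-\sum_{l\ne j}w_lz_l\big\rangle=1$. $\square$

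The proof used the score only through (12). So Lemma 3 gives two further sufficient conditions for Theorem 1, with "representative" now meaning $t(A)>1/2$. Each also suffices for Theorem 2 below.

1. The average score satisfies $E\bar s\ge1-1/(2k)+2\delta/k$.
2. The uncorrected score satisfies $E\,\mathrm{ps}\ge1-1/(4R)+\delta/R$, and the cluster masses of all runs lie within a factor $R\ge2$ of each other.

For example, an uncorrected score above 0.9 suffices, for every $k$, when the masses vary by a factor of at most 2.5. We do not claim that the second condition is sharp.

## 5 Effects of a finite number of runs

Given $N$ independent runs, let $\nu_N$ be their empirical law, and let $t_N$ be the corresponding value of $t$. If $t_N>1/2$, let $\hat z_1,\dots,\hat z_k$ be the consensus profiles of $\nu_N$. Otherwise use the normalized indicators of the first run.

The weights and labels depend only on the pairwise contingency tables under $P$, which we treat as known. Each step of the iteration takes time polynomial in $N$ and $k$. This is because a labelling can receive positive weight only if it matches the current labelling of some run, which leaves at most $N$ candidates for each run.

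The profiles allow an observation to lie partly in several clusters. To obtain a partition, we attach to each observation a random *tag*, independent of everything else. The tag belongs to the observation, and two studies share no other randomness.

Formally, a *pooling rule* takes $N$ runs and returns a clustering $\hat C$ of $\Omega\times\mathcal T$, where $\mathcal T$ is a fixed standard probability space of tags. The rule may know $P$ and may be randomized. The strength of its output is defined from two independent applications. We call the rule *$\eta$-faithful*, on a class of laws $\nu$, if for every such law and every clustering $A$ of $\Omega$,

$$
E_B\,s(A|B)\ge1-\eta\quad\text{implies}\quad E\,s(A|\hat C)>3/4.
$$

This requirement excludes rules that ignore their input.

Our rule uses a tag $(\xi,g)$. Here $\xi$ is uniform on $[0,1]$, and $g$ is an independent centered Gaussian process on $L^2(P)$ whose covariance is the inner product. For an observation $x$, order the profiles by the numbers $g(\hat z_j)$. Cut $[0,1]$, in this order, into intervals of lengths

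$$
\hat\mu_j(x)=\hat z_j(x)\Big/\sum_l\hat z_l(x).
$$

Assign $x$ to the cluster whose interval contains $\xi$. The Gaussian ordering makes the rule independent of the names given to the clusters.

**Theorem 2** *Suppose that $S(\nu)\ge3/4+\delta$ with $\delta>0$. There is a universal constant $C_0$ such that*

$$
E\min_\tau\max_j\|\hat z_{\tau(j)}-z_j\|\le C_0\,\frac{\delta^{-1}+\sqrt{\log k}}{\sqrt N}. \tag{17}
$$

*If in addition every cluster of every run has mass at least $p>0$, then the output of the pooling rule has strength at least*

$$
1-\frac{C_0\,k^3}{p\,\delta^{3/2}\sqrt N}. \tag{18}
$$

*On the class of all laws with cluster masses at least $p$, the rule is $\eta$-faithful for some $\eta>0$ that depends only on $k$ and $p$.*

**Proof:** All implicit constants are universal. Let $e=(v,\beta)$ be the maximizer for $\nu$. Its residual is zero, so $h_e(\beta_B)=\Lambda v_B$ wherever $v_B>0$. In particular $v\le2$.

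Write $E_N$ for an average over the runs, and put

$$
h_N(\gamma)=E_N[v_B\kappa(\gamma,\beta_B)],\qquad \rho_B=\max_\gamma|h_N(\gamma)-h_e(\gamma)|,
$$

where the maximum is over the labellings of $B$. Define

$$
\Delta=|E_Nv^2-1|+|t_N-t|+\big|E_N[v_Bh_N(\beta_B)]-\Lambda\big|+(E_N\rho^2)^{1/2}.
$$

We claim that $E\Delta=O(N^{-1/2})$. The first three terms are deviations of averages or V-statistics with bounded kernels. For the fourth, condition on one run $B$, and write

$$
h_e(\gamma)=2q(\gamma)-\sum_{\gamma'}q(\gamma'),\qquad q(\gamma)=E\big[v_{B'}c(B,B')\,1\{\gamma\text{ matches }\beta_{B'}\}\big].
$$

The vector $q$ is the mean of a random vector with at most one nonzero entry, and that entry is at most 2. So its empirical version has mean squared Euclidean error $O(1/N)$, whatever the value of $k$. The same holds for the sum of its entries. The run $B$ itself changes these empirical means by only $O(1/N)$. This proves the claim.

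Suppose that $\Delta\le c_0\delta$, where $c_0$ is a small universal constant. Then $t_N>1/2$. Let $e_N$ be $e$ with its weights rescaled to have mean square one under $\nu_N$. Under $\nu_N$ it has residual $O(\Delta)$ and agreement $\Lambda_N=\Lambda+O(\Delta)$. Also

$$
\lambda_N=(t_N-\Lambda_N^2)^{1/2}\le\tfrac12+O(\Delta),
$$

so that $\Lambda_N-\lambda_N\ge\delta$. The empirical maximizer has agreement at least $\Lambda_N$. Lemma 5, applied under $\nu_N$, therefore gives $\delta(1-y)\le O(\Delta)\sqrt{1-y}$. Hence a relabelling of the empirical maximizer lies within distance $O(\Delta/\delta)$ of $e_N$.

Write $b_j=1_{B_j}/\sqrt{P(B_j)}$. By (8),

$$
\max_j\|\hat z_j-z_j\|\le O(\Delta/\delta)+\max_j\|E_N[v_Bb_j]-z_j\|.
$$

Each norm in the last maximum has mean at most $N^{-1/2}$, and changes by at most $4/N$ when one run is replaced. The bounded differences inequality and a union bound show that the maximum has mean $O(\sqrt{(\log k)/N})$. The event $\Delta>c_0\delta$ has probability $O(1/(\delta\sqrt N))$, and the error is always at most 2. This proves (17).

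For (18), note that the profiles of any weighted labelling satisfy

$$
Ev\le\sum_lz_l(x)\le\frac{Ev}{\sqrt p},\qquad \int z_j\,dP\ge\sqrt p\,Ev.
$$

Thus every output cluster has mass at least $p$. For the maximizer $e$ we also have $(Ev)^2\ge\Lambda>1/2$.

Let $\epsilon=\max_j\|\hat z_j-z_j\|$ after the best relabelling. Compare the output with the clustering obtained by applying the same tags to the $z_j$, with interval lengths $\mu_j$. By (9), $\|z_j-z_l\|^2\ge8\delta$ for $j\ne l$. The probability that $g$ gives different signs to two vectors is their angle divided by $\pi$. Hence the two orderings differ with probability $O(k^2\epsilon/\sqrt\delta)$.

When the orderings agree, each endpoint of an interval moves by at most

$$
\sum_j|\hat\mu_j-\mu_j|\le\frac{2\sum_j|\hat z_j-z_j|}{\sum_jz_j}\le3\sum_j|\hat z_j-z_j|.
$$

So the two clusterings differ on a set of mass $O(k^2\epsilon/\sqrt\delta)$. If two labelled clusterings with masses at least $p$ differ on a set of mass $x$, then each $W_{jj}\ge1-x/p$, and their score is at least $1-2x/p$. Applying this to two independent outputs and using (17) gives (18).

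It remains to prove faithfulness. Suppose that $E_Bs(A|B)\ge1-\eta$. By Markov's inequality and Lemma 3, $t_N(A)\ge1-2\sqrt\eta$ with probability at least $1-\sqrt\eta$. The triangle inequality for $\theta$ gives

$$
\sin^2\theta(B,B')\le2\sin^2\theta(A,B)+2\sin^2\theta(A,B'),
$$

and hence $1-t_N\le4(1-t_N(A))$. For small $\eta$, inequality (16) under $\nu_N$ now shows that $\max_j\|\hat z_j-a_j\|=O(\eta^{1/4})$ on this event, for a suitable labelling of $A$. Since $\sum_ja_j\ge1$, it follows that

$$
\int\sum_j|\hat\mu_j-1_{A_j}|\,dP=O(k\eta^{1/4}).
$$

The output clusters have mass at least $p$. So $Es(A|\hat C)\to1$ as $\eta\to0$, uniformly in $N$ and $\nu$. $\square$

## 6 Applications to symmetric populations

The bound of Tibshirani et al. (2001) rests on rotational symmetry, and Ben-David et al. (2006) showed more generally that symmetry can cause instability. Since the consensus is unique, Theorem 1 gives a numerical form of this principle for every symmetry group.

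**Corollary 1** *Let $\mathcal G$ be a group of measure-preserving bijections of $\Omega$ that leaves $\nu$ invariant. If $S(\nu)>3/4$, then $\mathcal G$ permutes the $k$ cores. If moreover $\mathcal G$ is connected and acts continuously on $L^2(P)$, then it fixes each core, and $P(A_j\cap gA_j)>0$ for every $g\in\mathcal G$ and every cluster $A_j$ of a representative clustering.*

**Proof:** Each $g$ preserves $Q$, so it carries $e$ to a relabelling of $e$. It therefore permutes the profiles and the cores. The profiles are distinct by (9), so a connected group must fix each of them, and the relabelling is then the identity. Consequently $g$ preserves the labellings chosen in the proof of Theorem 1(b). So $\alpha$ matches its image under $g$, and (3) gives $P(A_j\cap gA_j)>0$. $\square$

For example, let $P$ be uniform on $k_0$ disjoint balls in dimension at least two. Suppose that $\nu$ is invariant under rotating each ball separately, and that every cluster meets each ball in a convex set. Then

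$$
S(\nu)\le3/4\qquad\text{for every }k>k_0.
$$

To see this, note that in any run some cluster has none of the $k_0$ centers as an interior point. Within each ball that cluster lies in a half-ball. A product of rotations therefore moves it off itself, so by Corollary 1 the strength cannot exceed 3/4.

This bound is larger than the asymptotic value 2/3 for $k$-means, but it holds at every sample size and for every algorithm with the stated properties. For a single ball, it covers any rotation-equivariant method that returns $k$ distinct centroids and classifies new points by the nearest one. Hierarchical clustering is included.

## 7 Sharpness of the threshold

We now show that no rule can improve on 3/4. The examples have clusters of equal mass, so the size correction has no effect on the input.

The obstruction is topological, as in the nonexistence theorems for continuous means and social choice rules (Eckmann 1954, Chichilnisky 1980). Chase, Moran & Yehudayoff (2023) use topology to show that exact reproducibility of a learner cannot in general be boosted. As in Section 5, the two studies share no random seed. A shared seed leads to the different problem studied by Impagliazzo et al. (2022).

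**Theorem 3** *For each $k\ge2$ there is a space $(\Omega,P)$ with the following property. Let $\eta>0$ and $N\ge1$, and take any pooling rule for $N$ runs that is $\eta$-faithful on the laws whose clusters all have mass $1/k$. Then one such law satisfies*

$$
S(\nu)\ge3/4-\eta,
$$

*while the output of the rule has strength at most $3/4$. For the same law, the input has mean average score $E\bar s\ge1-1/(2k)-\eta$, and the output has $E\bar s\le1-1/(2k)$.*

**Proof:** Let $\Omega$ consist of a circle with uniform mass $2/k$, and $k-2$ atoms of mass $1/k$ each. For $\vartheta\in\mathbb R/2\pi\mathbb Z$, let $A(\vartheta)$ cut the circle along the diameter at angle $\vartheta/2$, and make each atom a cluster. The score $s(A(\vartheta)|A(\vartheta'))$ is continuous in $(\vartheta,\vartheta')$ and is at least $1/2$. Hence any law supported on at most two of these clusterings has strength at least $3/4$.

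For $\zeta$ in the closed complex unit disk, define

$$
g_\zeta(\vartheta)=\operatorname{Re}(\bar\zeta\exp(i\vartheta))+(1-|\zeta|)\cos2\vartheta.
$$

This is a nonconstant trigonometric polynomial of degree at most two, so it has at most two maximizers. Let $\nu_\zeta$ be the law of $A(\vartheta)$ when $\vartheta$ has density proportional to $\exp(Lg_\zeta)$.

If $L\to\infty$ and $\zeta\to\zeta_0$, every weak limit of the law of $\vartheta$ is supported on the maximizers of $g_{\zeta_0}$. On the boundary, for $\zeta=\exp(i\varphi)$, the only maximizer is $\varphi$. By compactness we can therefore fix $L$ so large that

$$
S(\nu_\zeta)\ge3/4-\eta\ \text{ for all }\zeta,\qquad E_B\,s(A(\varphi)|B)\ge1-\eta\ \text{ for }\zeta=\exp(i\varphi). \tag{19}
$$

In this family $1-\bar s=(2/k)(1-s)$, which gives the assertion about the average score of the input.

Let $\hat C$ be the output of the rule under $\nu_\zeta$. For a clustering $A$, let $V_A$ be the span of its indicators in $L^2(\Omega\times\mathcal T)$. Let $T_\zeta$ be the expected orthogonal projection onto $V_{\hat C}$. This is a positive operator of trace $k$. It is continuous in $\zeta$ in operator norm, because the law of the $N$ runs is continuous in total variation.

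Suppose that the theorem fails. Then for every $\zeta$ the output has either strength above $3/4$ or mean average score above $1-1/(2k)$. By Lemma 3, for every $\zeta$ there is a clustering $A$ of $\Omega\times\mathcal T$ with

$$
\chi:=E\,\sigma_{\min}(W(A,\hat C))^2>1/2. \tag{20}
$$

Here the labellings are immaterial. On the boundary we can take $A=A(\varphi)$, by (19) and faithfulness.

The projection onto $V_{\hat C}$ of a unit vector in $V_A$ has squared length at least $\sigma_{\min}(W)^2$. For a unit vector in $V_A^\perp$, the squared length is at most $1-\sigma_{\min}(W)^2$. So the quadratic form of $T_\zeta$ is at least $\chi$ on unit vectors in $V_A$, and at most $1-\chi$ on unit vectors in $V_A^\perp$. By the minimax principle, $T_\zeta$ has exactly $k$ eigenvalues above $1/2$, and none equal to $1/2$. Their eigenspace $U_\zeta$ satisfies

$$
U_\zeta\cap V_A^\perp=\{0\} \tag{21}
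$$

for every $A$ that obeys (20).

Because of this spectral gap, $U_\zeta$ depends continuously on $\zeta$. The disk is contractible, so there is a continuous choice of orthonormal basis $J_\zeta:\mathbb R^k\to U_\zeta$.

Label $A(\varphi)$ continuously by $\alpha(\varphi)$ for $0\le\varphi\le2\pi$. By (21), the continuous function

$$
\varphi\mapsto\det\big(F_{\alpha(\varphi)}^*J_{\exp(i\varphi)}\big)
$$

never vanishes. But $\alpha(2\pi)$ is $\alpha(0)$ with the two halves of the circle exchanged, so the determinant has opposite signs at the two endpoints. This is a contradiction. $\square$
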